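# How Much Communication Can Redundancy Buy? Limits of Replication, Coding and Sketching in Distributed Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Storing extra data at each worker is a natural way to save communication rounds in distributed training. The extra data may consist of copies, coded combinations or sketches. We bound the gain from each kind of redundancy for least squares in high dimension, allowing arbitrary local computation and arbitrary messages of nearly linear length. With $p$ workers, condition number $\kappa$ and no redundancy, $O(\sqrt\kappa\ln(1/\epsilon))$ rounds suffice. We show that replicating $q\le p/2$ shards per worker saves a factor $\Theta(\ln p/\ln(p/q))$. No linear code with total redundancy $q\le p/32$ saves more than $O(q\ln 2q)$. The best nonlinear summaries with $s$ bits per data entry save a factor $2^{\Theta(s)}$ for $\log p\lesssim s\lesssim\log\kappa$. In this range, low-precision copies of all shards are an optimal summary, up to a constant factor in storage. All three lower bounds follow from a new number-on-forehead round lower bound for linear iterations.

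## 1. Introduction

Distributed training is built on iterations of the form

$$x^{(t+1)}=x^{(t)}-\eta_t\sum_{i=1}^p\nabla f(x^{(t)};\mathcal D_i),\tag{1}$$

where the shard $\mathcal D_i$ belongs to worker $i$. Each step needs every shard, so it costs a round of communication. Haddadpour et al. (2019) proposed paying for fewer rounds with more storage. In their RI-SGD algorithm, each worker holds $q$ shards and takes several local steps per round. They closed by asking whether other schemes, such as sketching, can be more effective than replication.

To rule out a better scheme, one needs a lower bound that does not prescribe how stored data is used. Bounds for gradient methods do not provide this, because a worker may decode, interpolate or compute modulo a prime. Two-party communication complexity does not provide it either. For a generic linear code that stores the data three times over, every split of the workers into two sides leaves one side with the whole data set.

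We prove such lower bounds for least squares. They also bind any method for a larger class, including smooth non-convex losses. Write $K=\sqrt\kappa\ln(1/\epsilon)$. Our contributions are the following.

- **Replication.** With $q\le p/2$ shards per worker, the optimal number of rounds is $\Theta(K\ln(p/q)/\ln p)$. Even if each worker misses only one shard, $\Theta(K/p)$ rounds are needed (Theorem 4.1).

- **Linear codes.** Suppose the workers store exact real linear measurements, in total $q\le p/32$ times as many as there are data entries. Then $\Omega(K/(q\ln2q))$ rounds are needed, whatever the code and the number of workers (Theorem 4.2).

- **Arbitrary summaries.** Suppose each worker holds $p/8$ exact shards and arbitrary summaries of the others. To divide the number of rounds by $\tau$, for $\tau$ between fixed powers of $p$ and $\kappa$, it is necessary and sufficient to store $\Theta(\log\tau)$ bits per data entry (Theorem 4.3 and its corollary).

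The results are asymptotic in the dimension, with the other parameters fixed.

## 2. Related work

Redundancy has been used to shorten messages (Ye & Abbe, 2018) and to save rounds (Lee et al., 2017; Haddadpour et al., 2019). The closest scheme to our setting is the polynomial code of Haddadpour et al. (2018). It performs $t$ steps of a linear iteration in one round, using $2k^{t/2}-1$ workers that operate on coded blocks of relative size $1/k$. Theorem 4.2 is a converse for linear schemes of this kind.

Round lower bounds in optimization usually restrict local operations or access to the data (Arjevani & Shamir, 2015; Lee et al., 2017; Woodworth et al., 2021). Unrestricted bounds on the number of bits are known when the data is partitioned (Vempala et al., 2020; Ghadiri et al., 2024). Neither line covers unrestricted workers with coded, overlapping data. Statistical preconditioning (Hendrikx et al., 2020) exploits similarity between samples, which we do not assume.

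Our upper bound for summaries uses a known idea: precondition with a low-precision matrix (Carson & Higham, 2018; Alimisis et al., 2021). The new part is that no other summary does substantially better.

Overlapping inputs are the subject of the number-on-forehead model (Chandra et al., 1983). We borrow the idea of amortizing a message over many values of the input its sender cannot see (Babai et al., 2003). Viola & Wigderson (2009) iterated this idea for pointer jumping, and theirs is the closest argument to ours. We also use boxes of inputs (Babai et al., 1992), conditionally independent copies (Zhang & Yeung, 1998), and the gradual exposure of a random rotation familiar from query lower bounds (Braverman et al., 2020). Three features of our problem need new arguments: the same matrices recur at every step, each player has substantial information about the matrix it misses, and the output is only approximate.

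## 3. Redundancy-Infused Protocols

We study the problem

$$\min_{x\in\mathbb R^d}F(x)\triangleq\|Ax-y\|^2=\sum_{i=1}^p\|A_ix-y_i\|^2,\tag{2}$$

with shards $\mathcal D_i=(A_i,y_i)$ of real numbers. Each $A_i$ is zero outside a public set of columns, which may be all columns. The *shape* of an instance consists of $d$, the row counts and these column sets. Let $|A_i|$ be the number of entries of $A_i$ in its allowed columns, and let $|A|=\sum_i|A_i|$.

In the **offline phase**, the $p$ workers receive storage of one of three types.

- *Replication:* each worker holds at most $q$ shards.
- *Linear code:* each worker holds the exact values of at most $(q/p)|A|$ real linear functionals of $(A,y)$.
- *Summaries:* each worker $j$ holds at most $p/8$ shards, together with bit strings $\phi_{j1}(\mathcal D_1),\dots,\phi_{jp}(\mathcal D_p)$ of total length at most $s|A|$. The maps $\phi_{ji}$ are arbitrary.

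The placement, functionals, maps and string lengths are chosen before the data is seen. Some restriction on the encoder is unavoidable, since a nonlinear encoder with access to all shards could store the solution.

The **online phase** has $R$ rounds. In each round, all workers simultaneously broadcast $B$ bits each. A message is any measurable function of the sender's storage and the earlier broadcasts. At the end, worker 1 outputs $\hat x$. Both phases may use shared randomness.

Algorithm 1 is the scheme that we show to be nearly optimal among summaries.

> **Algorithm 1** Low-precision redundancy
>
> **Offline phase:** Worker $i$ holds $\mathcal D_i$. Worker 1 also stores, for every $i$, an $s|A_i|$-bit approximation $\hat A_i$ with $\|\hat A_i-A_i\|\le4\cdot2^{-s}$. It forms $\hat H=\hat A^\top\hat A+16p\,4^{-s}I$.
>
> **Online phase:** Start from $x=0$ and repeat:
> 1. Worker 1 broadcasts $x$.
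> 2. Each worker $i$ broadcasts $g_i=A_i^\top(A_ix-y_i)$.
> 3. Worker 1 takes a Chebyshev step using $\hat H^{-1}\sum_ig_i$.

## 4. Round Complexity Analysis

We state the assumptions, then the bounds, and then the theorem behind all three lower bounds. Proofs are in the appendices. Throughout, $C$ is a sufficiently large absolute constant.

### 4.1. Assumptions

**Assumption 1** (Conditioning and accuracy). *The singular values of $A$ lie in $[\kappa^{-1/2},1]$, $\|y\|\le1$, and the minimizer satisfies $\|x^*\|\le1$. On every such instance of the given shape, the protocol must achieve $\|\hat x-x^*\|\le\epsilon$ with probability at least $2/3$. Here $\epsilon\le1/16$.*

**Assumption 2** (Nearly linear messages). *We have $B\le d^{1+\eta}$, where $\eta>0$ is arbitrarily small and $d$ is large.*

Precisely, $R_{\rm rep}$ is the least $R$ such that, for every $\eta>0$ and every shape with sufficiently large $d$, some replication scheme meets both assumptions in $R$ rounds. Define $R_{\rm lin}$ and $R_{\rm sum}$ in the same way for linear codes and summaries.

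**Remark 1.** A point with $\|\nabla F(\hat x)\|\le2\epsilon/\kappa$ lies within $\epsilon$ of $x^*$. Our lower bounds therefore apply to stationarity guarantees as well.

### 4.2. Main results

Recall that $K=\sqrt\kappa\ln(1/\epsilon)$. We begin with the storage used by RI-SGD.

**Theorem 4.1** (Replication). *Let $\tau=\ln p/\ln(p/q)$ if $1\le q\le p/2$, or let $\tau=p$ if $q=p-1\ge1$. If $\sqrt\kappa\ge C\tau$, then*

$$R_{\rm rep}=\Theta(K/\tau).$$

The next bound allows coding across shards, at infinite precision and with any decoder.

**Theorem 4.2** (Linear codes). *Let $1\le q\le p/32$ and $\tau=q\ln(2q)$. If $\sqrt\kappa\ge C\tau$, then*

$$R_{\rm lin}\ge\frac{K}{C\tau}.$$

The third bound covers any finite description of individual shards, including quantized sketches, low-rank approximations, coresets and hashes.

**Theorem 4.3** (Summaries). *Let $p\ge8$, let $s\ge1$ be an integer, and let $\tau=2^{Cs}p\ln p$. If $\sqrt\kappa\ge C\tau$, then*

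$$\frac{K}{C\tau}\le R_{\rm sum}\le C\big(1+2^{-s}\sqrt{p\kappa}\big)\ln\frac\kappa\epsilon .$$

*Algorithm 1 attains the upper bound.*

Using $p\le2^s\le\kappa$ in both bounds gives the following.

**Corollary 4.3.1.** *There is an absolute constant $C'$ such that, if $\epsilon\le1/\kappa$ and $\log_2p\le s\le(\ln\kappa)/C'$, then*

$$2^{-C's}K\le R_{\rm sum}\le C'\,2^{-s/2}K.$$

**Remark 2.** Precision and coverage have very different values. Exact copies of half of the shards save a factor $\Theta(\ln p)$. Approximate copies of all shards save a factor exponential in the number of bits kept.

### 4.3. Linear iterations with hidden directions

Each storage type reduces to the following game. Fix a number of players $n$, a period $\ell$ and a number $\delta\in(0,1]$, and let $m\to\infty$.

Let $Z=(Z_0,\dots,Z_n)$ be random, with $Z_1,\dots,Z_n$ conditionally independent given $Z_0$. Let $U_0,\dots,U_{\ell-1}$ be $m\times m$ unitary matrices determined by $Z$. Let $Q$ be an independent Haar unitary matrix, and define

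$$x_0=e_1,\qquad x_{t+1}=U_{t\bmod\ell}\,Q\,x_t.\tag{3}$$

Player $j$ sees $Q$ and $Z_{-j}$, which is all of $Z$ except $Z_j$. Equip $\mathbb C^{m\times m}$ with the inner product $\operatorname{tr}(X^*Y)/m$ and its norm $\|\cdot\|_\circ$. Unitary matrices are then unit vectors.

**Assumption 3** (Hidden direction). *There are indices $i(1),\dots,i(n)$ and an event $\mathcal G$, determined by $Z$ and of probability $1-o(1)$, with the following property. For every $\delta'<\delta$ there is $c>0$ such that, for all large $m$ and all $j$,*

$$\Pr\big[\mathcal G\text{ and }\operatorname{dist}_\circ(U_{i(j)},\mathcal S)<\delta'\big]\le e^{-cm^2}$$

*for every random subspace $\mathcal S$ of dimension at most $m$ that is conditionally independent of $Z_j$ given $Z_{-j}$.*

**Theorem 4.4.** *Suppose Assumption 3 holds, and put $\lambda=\delta^2/(4\ell)$ and $\Lambda=10n/\lambda$. For every $R$ there is $\eta=\eta(n,R)>0$ with the following property. Consider deterministic $R$-round protocols with $B\le m^{1+\eta}$, after which one player outputs $w\in\mathbb C^m$ with $\|w\|\le1$. Then, for every fixed $t$,*

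$$\limsup_{m\to\infty}\big(\mathbb E|\langle w,x_t\rangle|^2\big)^{1/2}\le\Lambda^{R+1}e^{-\lambda t}.$$

*If $\delta=1$, the left side is zero for $t\ge(R+1)\ell$.*

The proof builds many inputs on which the protocol gives the same output. It then shows that their trajectories become almost orthogonal, so that one output cannot correlate with all of them.

## 5. Conclusion

We have bounded what replication, linear coding and per-shard summaries can buy, with no restriction on local computation. The bound for replication is tight. For summaries, the storage needed for a given saving is determined up to a constant factor.

Three questions remain. First, for linear codes the known savings are logarithmic, while our converse allows $O(q\ln2q)$. Second, our $\eta$ is exponentially small in $R$, so the proof needs a very large dimension, and a polynomial threshold would be desirable. Third, general non-convex losses should be harder than quadratics, and our argument does not determine their complexity under coded storage.

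## Appendix A. Proof of Theorem 4.4

Asymptotic notation in this appendix refers to $m\to\infty$ with $n,\ell,\delta,R,t$ fixed.

Haar measure on the unitary group satisfies a logarithmic Sobolev inequality with constant $6/m$ in the Frobenius metric (Meckes & Meckes, 2013, Theorem 15). We use two standard consequences.

- **(H1)** An $L$-Lipschitz function has variance $O(L^2/m)$. If it is real, it exceeds its mean by $\xi$ with probability at most $e^{-m\xi^2/(12L^2)}$.
- **(H2)** Let $W$ be a random $m\times k$ matrix with orthonormal columns, whose law has relative entropy $D$ with respect to the uniform law. Then $W$ can be coupled with a uniform $W'$ so that $\mathbb E\|W-W'\|_F^2\le CD/m$.

For $k=m$, (H2) follows from Otto & Villani (2000). For $k<m$, first complete $W$ to a unitary matrix uniformly at random, which preserves $D$.

### A.1. Many inputs with few messages

A *system* consists of $Q$, $Z_0$ and, for each $j\in[n]$, a finite list of values of $Z_j$. An *instance* is a choice of one entry from each list. Each instance $a$ has its own matrices $U_i^a$, trajectory $x_t^a$ and transcript.

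Under the *reference law*, $Q$ is Haar and independent of everything else, and $Z_0$ has its law in the game. Given $Z_0$, all list entries are independent, with their conditional laws in the game. The *divergence* of a random system is its relative entropy with respect to this law.

Set $M_{R+1}=\lceil m^\eta\rceil$ and $M_{r-1}=M_r^{2n+2}$. We construct systems $0,\dots,R+1$. System $r$ has $N_r$ instances, and $\Pi_r$ records the first $r$ rounds of all their transcripts. System $0$ is a single instance of the game.

To pass from system $r-1$ to system $r$, do the following for $j=1,\dots,n$ in turn:

> Replace list $j$ by $2M_r^2$ independent samples from its conditional law given $Q$, $Z_0$, the other current lists, and $\Pi_{r-1}$.

Call the result the *enlarged system*. System $r$ keeps only the first $M_r$ copies of each list. A *block* is obtained by choosing one copy $l_j$ of each list $j$. Thus system $r$ consists of $M_r^n$ blocks, indexed by $l\in[M_r]^n$, with $N_{r-1}$ instances each. Choose $\eta$ so small that all enlarged systems have $O(m^{1/10})$ instances.

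**Lemma A.1.** *The enlarged system at stage $r$ has the following properties.*

1. *Every block has the law of system $r-1$, and all blocks generate the same $\Pi_{r-1}$.*
2. *Its law is invariant under permuting the copies of any one list.*
3. *Its divergence, and hence that of system $r$, is $o(mN_{r-1})$.*

*Proof.* A conditional copy has the same joint law with the conditioning variables as the original. This gives part 1. The copies of list $j$ are exchangeable when drawn, and the conditional laws used in later steps are invariant under permuting them. This gives part 2.

For part 3, let $D_r$ be the divergence of system $r$ and $h_r$ the entropy of $\Pi_r$. Consider one copying step. Write $Y$ for the list being copied, $\Xi$ for the rest of the system, $D$ for the current divergence and $\nu$ for the reference law. By the chain rule and convexity, the new divergence is at most

$$\mathrm{KL}(P_\Xi\|\nu_\Xi)+2M_r^2\,\mathbb E\,\mathrm{KL}\big(P_{Y|\Xi,\Pi_{r-1}}\,\|\,\nu_{Y|\Xi}\big)\le2M_r^2(D+h_{r-1}).$$

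The inequality holds because conditioning on $\Pi_{r-1}$ adds $I(Y;\Pi_{r-1}\mid\Xi)\le h_{r-1}$ to the expected relative entropy. After $n$ steps, the divergence $D_r^+$ of the enlarged system therefore satisfies

$$D_r^++h_{r-1}\le(4M_r^2)^n(D_{r-1}+h_{r-1}).\tag{4}$$

Instances that differ only in $l_j$ give player $j$ the same view and the same first $r-1$ rounds. Its message in round $r$ thus does not depend on $l_j$, and

$$h_r\le h_{r-1}+nBN_r/M_r.\tag{5}$$

We claim that $D_r+h_r=O(BN_r/M_r)$. For $r=0$ the left side is zero. If the claim holds for $r-1$, the right side of (4) is $O(BN_{r-1}/M_r^2)$. Together with (5) and $D_r\le D_r^+$, this proves the claim for $r$. Since $B/M_r^2\le m^{1-\eta}$, it also proves part 3. ∎

In particular, every single instance has the law of the game.

### A.2. Spread and separated families

Consider families $X=(x^a)$ of $N$ vectors, with the distance

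$$\Big(\frac1N\sum_a\|x^a-y^a\|^2\Big)^{1/2}.$$

Call a family $Y$ *spread* if $\sum_ay^a(y^a)^*\preceq I$. For families indexed by system $r$, call $Y$ *$j$-separated* if vectors with different indices $l_j$ are orthogonal.

Let $\alpha(X)$ and $\beta_j(X)$ be the distances from $X$ to the spread and the $j$-separated families, where $Y$ may lie in a larger Hilbert space. Let $\alpha^{\rm bl}(X)$ be the root mean square of $\alpha$ over the blocks of $X$.

The functions $\alpha$ and $\beta_j$ are $1$-Lipschitz and depend only on the Gram matrix. If two Gram matrices satisfy $\|\Gamma-\Gamma'\|\le\xi$, their values differ by at most $\sqrt\xi$. To see this, realize the families as the columns of $\Gamma^{1/2}$ and $\Gamma'^{1/2}$. Operator monotonicity of the square root gives $\|\Gamma^{1/2}-\Gamma'^{1/2}\|\le\sqrt\xi$.

**Lemma A.2.** $\alpha(X)\le\alpha^{\rm bl}(X)+\sum_{j=1}^n\beta_j(X)$.

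*Proof.* For each $j$, take a nearest $j$-separated family, and let $P^j_c$ project onto the span of its vectors with $l_j=c$. For fixed $j$ these projections are mutually orthogonal. Moreover, the root mean square of $\|(I-P^j_{l_j})x^a\|$ is at most $\beta_j(X)$.

Put $T_l=P^1_{l_1}\cdots P^n_{l_n}$. Summing over $l_n$, then $l_{n-1}$, and so on, gives $\sum_lT_lT_l^*\preceq I$. Telescoping gives

$$\|x-T_lx\|\le\sum_j\|(I-P^j_{l_j})x\|.$$

In each block $l$, choose a nearest spread family $(y^a)$. The vectors $T_ly^a$, taken over all blocks, form a spread family. Finally, $\|x^a-T_ly^a\|\le\|x^a-T_lx^a\|+\|x^a-y^a\|$. ∎

### A.3. One step of the iteration

Fix $r\ge1$ and $t$, and write $U^a=U^a_{t\bmod\ell}$. In system $r$, define the families

$$X_t=(x_t^a),\qquad X_t^\otimes=(U^a\otimes x_t^a),$$

where $U^a$ is regarded as a unit vector for $\|\cdot\|_\circ$. For a real random variable $\zeta$, write $\|\zeta\|_{L^2}=(\mathbb E\zeta^2)^{1/2}$.

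The next lemma says that one step of (3) acts like a tensor product once the blocks are spread.

**Lemma A.3.** $\|\beta_j(X_{t+1})\|_{L^2}\le\|\beta_j(X_t^\otimes)\|_{L^2}+2\|\alpha^{\rm bl}(X_t)\|_{L^2}+o(1)$.

*Proof.* Apply Gram–Schmidt to the $k=N_r(t+1)$ vectors $x_u^a$, $u\le t$, in order of time. When a vector lies in the current span, add instead a unit vector orthogonal to that span, chosen by a fixed rule. This gives a matrix $V=[v_1,\dots,v_k]$ with orthonormal columns whose range contains every $x_t^a$.

Fix $Z_0$ and the lists. Then each $v_i$ is a function of $Qv_1,\dots,Qv_{i-1}$. Under the reference law, $Qv_i$ is therefore conditionally uniform on the unit sphere orthogonal to these vectors. So under that law, $W=QV$ is uniform and independent of $Z_0$ and the lists.

Under the actual law, apply (H2) conditionally on $Z_0$ and the lists. By data processing and Lemma A.1, we obtain a uniform $W'$, independent of $Z_0$ and the lists, with

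$$\mathbb E\|W-W'\|_F^2\le CD_r/m=o(N_{r-1}).\tag{6}$$

Let $X'=(U^aW'V^*x_t^a)$, and recall that $x_{t+1}^a=U^aWV^*x_t^a$. The operator $E=(W-W')V^*$, extended by zero to any larger space, has norm at most $2$. For a spread family it satisfies $\sum_a\|Ey^a\|^2\le\|E\|_F^2$. Applying these two facts in each block gives

$$\operatorname{dist}(X_{t+1},X')\le2\alpha^{\rm bl}(X_t)+\|W-W'\|_F/\sqrt{N_{r-1}}.\tag{7}$$

For a fixed unitary $T$, the matrix $W'^*TW'$ has mean $(\operatorname{tr}T/m)I$. By (H1), each of its entries has variance $O(1/m)$. Take $T=(U^a)^*U^{a'}$. The $(a,a')$ entries of the Gram matrices of $X'$ and $X_t^\otimes$ differ by at most $\|W'^*TW'-(\operatorname{tr}T/m)I\|_F$. The expected squared Frobenius distance between the two Gram matrices is thus $O(N_r^2k^2/m)=o(1)$.

Hence $\beta_j(X')-\beta_j(X_t^\otimes)\to0$ in $L^2$. Combining this with (6) and (7) finishes the proof. ∎

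**Lemma A.4.** *We always have $\beta_j(X_t^\otimes)\le\beta_j(X_t)$. If $t\equiv i(j)\pmod\ell$, then*

$$\|\beta_j(X_t^\otimes)\|_{L^2}\le\sqrt{1-\delta^2}\,\|\beta_j(X_t)\|_{L^2}+o(1).$$

*Proof.* Let $(y^a)$ be a nearest $j$-separated family to $X_t$. We have $\|x_t^a-y^a\|\le1$, since otherwise replacing $y^a$ by $0$ would improve it. The family $(U^a\otimes y^a)$ is $j$-separated, which proves the first claim.

For the second claim, write $M=M_r$. For $c\le2M^2$, let *slice* $c$ consist of the instances of the enlarged system with $l_j=c$ and $l_{j'}\le M$ for all $j'\ne j$. Slices $1,\dots,M$ make up system $r$, and the others were discarded.

Let $\varphi(k)$ be the expected average, over $a$ in one slice, of the squared distance from $U^a$ to the span of the matrices in $k$ other slices. By part 2 of Lemma A.1, this does not depend on which slices are chosen. The function $\varphi$ is nonincreasing with values in $[0,1]$. So some $k\in\{0,M,\dots,M^2-M\}$ satisfies

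$$\varphi(k)-\varphi(k+M)\le1/M.$$

Let $\mathcal S_0$ be the span of the matrices in $k$ fixed discarded slices. Let $\mathcal S_c$ be the span of $\mathcal S_0$ and the matrices in slices $1,\dots,c$. For $a$ in slice $c\le M$, decompose

$$U^a=f^a+e^a+g^a,\qquad f^a\in\mathcal S_0,\quad e^a\in\mathcal S_{c-1}\ominus\mathcal S_0,\quad g^a\in\mathcal S_c\ominus\mathcal S_{c-1}.$$

The expected average of $\|e^a\|_\circ^2$ over this slice is $\varphi(k)-\varphi(k+c-1)\le1/M$.

Fix $\delta'<\delta$. Under the reference law, $\mathcal S_0$ is conditionally independent of $Z_j^a$ given $Z_{-j}^a$, and its dimension is at most $m$. By Assumption 3, the event

$$\mathcal E=\{\text{instance }a\text{ satisfies }\mathcal G,\ \operatorname{dist}_\circ(U^a,\mathcal S_0)<\delta'\}$$

has reference probability $\nu(\mathcal E)\le e^{-\Omega(m^2)}$. By data processing, its actual probability is at most

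$$\frac{D_r^++\ln2}{\ln(1/\nu(\mathcal E))}=o(1).$$

Instance $a$ has the law of the game, so it satisfies $\mathcal G$ with probability $1-o(1)$. Therefore $\|f^a\|_\circ^2\le1-\delta'^2$ with probability $1-o(1)$, uniformly in $a$.

The family $(f^a\otimes y^a+g^a\otimes x_t^a)$ is $j$-separated. Its difference from $X_t^\otimes$ is

$$f^a\otimes(x_t^a-y^a)+e^a\otimes x_t^a.$$

Take root mean squares, and then let $\delta'\uparrow\delta$. ∎

### A.4. Completing the proof

Let $a_r(t)$ and $b_{r,j}(t)$ be the upper limits, as $m\to\infty$, of $\|\alpha(X_t)\|_{L^2}$ and $\|\beta_j(X_t)\|_{L^2}$ in system $r$. A single unit vector is spread, so $a_0=0$. Also $b_{r,j}(0)\le1$.

Every block has the law of system $r-1$, so Lemmas A.2–A.4 give

$$a_r(t)\le a_{r-1}(t)+\sum_jb_{r,j}(t),\qquad b_{r,j}(t+1)\le\theta_{j,t}\,b_{r,j}(t)+2a_{r-1}(t).\tag{8}$$

Here $\theta_{j,t}=\sqrt{1-\delta^2}$ if $t\equiv i(j)\pmod\ell$, and $\theta_{j,t}=1$ otherwise. A product of $u$ consecutive factors $\theta_{j,t}$ is at most $e^{-\delta^2\lfloor u/\ell\rfloor/2}\le2e^{-2\lambda u}$.

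Suppose that $a_{r-1}(t)\le\Lambda^{r-1}e^{-\lambda t}$ for all $t$. Since $\lambda\le1/4$,

$$b_{r,j}(t)\le2e^{-2\lambda t}+4\Lambda^{r-1}\sum_{u<t}e^{-2\lambda(t-1-u)}e^{-\lambda u}\le\frac9\lambda\,\Lambda^{r-1}e^{-\lambda t}.$$

It follows that $a_r(t)\le\Lambda^re^{-\lambda t}$, so this bound holds for all $r$ by induction. If $\delta=1$, every $\ell$ consecutive factors include a zero, and induction in (8) gives $a_r(t)=0$ for $t\ge r\ell$.

Finally, let player $j$ produce the output. In system $R+1$, its output $w^a$ does not depend on $l_j$. If $Y$ is spread, the sum of $|\langle w^a,y^a\rangle|^2$ over $l_j$, with all other indices fixed, is at most $1$. Hence

$$\Big(\frac1{N_{R+1}}\sum_a|\langle w^a,x_t^a\rangle|^2\Big)^{1/2}\le\alpha(X_t)+M_{R+1}^{-1/2}.$$

Each instance has the law of the game. Taking $L^2$ norms and letting $m\to\infty$ proves Theorem 4.4. ∎

## Appendix B. Proofs of the Lower Bounds

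### B.1. From the game to least squares

Put $\rho=1-16/\sqrt\kappa$ and $\sigma^2=1/(1-\rho^2)$. The variables are $u_i,v_i\in\mathbb C^m$ for $i\in\mathbb Z_\ell$. We identify $\mathbb C$ with $\mathbb R^2$, so $d=4\ell m$. The objective is the sum of the squared norms of the residuals

$$\text{mix}_i=v_i-\rho Q\big(u_i+\mathbf 1_{i=0}\,e_1\big),\qquad\text{link}_i=L_i(u_{i+1}-U_iv_i).\tag{9}$$

The matrices $L_i$ are specified below. With probability $1-o(1)$, their singular values lie in $[1,4]$.

Up to the order of rows, the data matrix is $\operatorname{diag}(I,L_0,\dots,L_{\ell-1})(I-J)$, where $\|J\|\le1$ and $\|J^2\|\le\rho$. Since $(I-J)^{-1}=(I+J)(I-J^2)^{-1}$, its singular values lie in $[(1-\rho)/2,\,8]$. To obtain $(A,y)$, divide this matrix by $8$ and the label vector by $16\sigma$.

**Lemma B.1.** *Suppose Assumption 3 holds and $\sqrt\kappa\ge64/\lambda$. Then $(A,y)$ satisfies the conditions in Assumption 1 with probability $1-o(1)$. Suppose that for all large $m$, after a protocol as in Theorem 4.4, some player finds $x^*$ to accuracy $\epsilon$ with probability at least $1/2$. Then*

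$$R\ge\frac{\lambda K}{128\ln\Lambda}-4,\qquad\text{and if }\delta=1,\quad R\ge\frac K{64\ell}-2.$$

*Proof.* Let $\tilde x_t\in(\mathbb C^m)^\ell$ be $x_t$ placed in block $t\bmod\ell$, and let $z_T=\sum_{t\ge T}\rho^t\tilde x_t$. All residuals in (9) vanish at $u=z_1$, with a corresponding $v$ of norm $\rho\|z_0\|$. After scaling, $x^*=(u,v)/(2\sigma)$.

For $t\ne t'$, the inner product $\langle x_t,x_{t'}\rangle$ has mean zero given $Z$, because the law of $Q$ is invariant under multiplication by a phase. It is $(t+t')$-Lipschitz in $Q$, so by (H1) it tends to zero in $L^2$. By dominated convergence, for fixed $T$,

$$\|z_T\|^2\to\rho^{2T}\sigma^2\quad\text{and}\quad\langle z_0,z_T\rangle\to\rho^{2T}\sigma^2\quad\text{in probability}.\tag{10}$$

Thus $\|x^*\|^2\le1/2+o(1)$ with probability $1-o(1)$. The conditions on $A$ and $y$ follow from the scaling.

Let $T=\lfloor\ln(1/(4\epsilon))/\ln(1/\rho)\rfloor$, so that $\rho^T\ge4\epsilon$. We have $\ln(1/\rho)\le32/\sqrt\kappa\le\lambda/2$. Since $\epsilon\le1/16$, this gives $T\ge K/64-1$.

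A successful output yields a vector $\hat z$ with $\|\hat z-z_0\|\le2\epsilon\sigma$. By (10), outside an event of vanishing probability,

$$\|\hat z\|\le2\sigma,\qquad|\langle\hat z,z_T\rangle|\ge\rho^{2T}\sigma^2-2\epsilon\rho^T\sigma^2-o(1)\ge\tfrac12\rho^{2T}\sigma^2-o(1).$$

Let $w=\hat z/\|\hat z\|$, with $w=0$ if $\hat z=0$. Since $\sigma\ge1$,

$$\liminf_m\mathbb E|\langle w,z_T\rangle|\ge\rho^{2T}/8.\tag{11}$$

Theorem 4.4, applied to each block of $w$, gives

$$\limsup_m\mathbb E|\langle w,z_T\rangle|\le\sum_{t\ge T}\rho^t\Lambda^{R+1}e^{-\lambda t}\le\Lambda^{R+2}\rho^Te^{-\lambda T}.$$

As $\Lambda\ge8$, comparison with (11) yields $\Lambda^{R+3}\ge\rho^Te^{\lambda T}\ge e^{\lambda T/2}$. This proves the first bound.

If $\delta=1$ and $T\ge(R+1)\ell$, the upper limit is zero, which contradicts (11). This proves the second bound. ∎

In each application below, the data distribution does not depend on the scheme. We can therefore fix the shared randomness so that the success probability is at least $1/2$. A player simulates a group of workers and sends at most $pd^{1+\eta/2}\le m^{1+\eta}$ bits per round. The hypothesis $\sqrt\kappa\ge C\tau$ ensures that $\sqrt\kappa\ge64/\lambda$ and absorbs the additive constants in Lemma B.1.

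### B.2. Replication

Let

$$n=\ell=\min\big\{q+1,\ \lceil\ln(10p)/\ln(p/q)\rceil\big\}=O(\tau).$$

Take $L_i=I$ and independent Haar matrices $U_i$. Every shard has $4m$ rows and may use all columns. Choose $n$ distinct shards at random, place the pair $(\text{mix}_i,\text{link}_i)$ in the $i$th of them, and set the other shards to zero.

The probability that some worker holds all chosen shards is zero if $n=q+1$. Otherwise it is at most $p(q/p)^n\le1/10$. We can thus fix the chosen shards and the shared randomness so that each worker misses a chosen shard and the success probability is at least $1/2$.

Let $Z_0$ be constant and $Z_j=U_{j-1}$. Assign each worker to a player $j$ such that it misses $U_{j-1}$.

For a fixed subspace $\mathcal S$ of dimension at most $m$ and a Haar matrix $U$, we have $\mathbb E\|P_{\mathcal S}U\|_\circ^2=\dim\mathcal S/m^2\le1/m$. The function $\|P_{\mathcal S}U\|_\circ$ is $m^{-1/2}$-Lipschitz in the Frobenius metric. By (H1), Assumption 3 holds with $\delta=1$. Lemma B.1 now gives the lower bound in Theorem 4.1. ∎

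### B.3. Gaussian links

The Hermitian $m\times m$ matrices form a real Euclidean space of dimension $m^2$ under $\|\cdot\|_\circ$. Let $G$ be a centered Gaussian element with covariance $I/m^2$. This is the Gaussian unitary ensemble, so $\|G\|\to2$ in probability. With $\mathrm i=\sqrt{-1}$, put

$$L=I-\mathrm iG,\qquad U=(I-\mathrm iG)^{-1}(I+\mathrm iG).$$

Then $U$ is unitary, and the entries of the link in (9) are affine in $G$. Let $\mathcal G$ be the event that $\|G\|\le3$ for every link. On this event, the singular values of $L$ lie in $[1,\sqrt{10}]$.

We need two facts.

**(G1)** *If $\dim\mathcal S\le m$, the set of $G$ with $\|G\|\le3$ and $\operatorname{dist}_\circ(U,\mathcal S)<\delta$ is covered by $(3/\delta)^{2m}$ balls of radius $20\delta$.*

To prove this, cover the unit ball of $\mathcal S$ by that many balls of radius $\delta$. Each such $U$ lies within $2\delta$ of a center. The identity

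$$U-U'=2\mathrm i\,(I-\mathrm iG)^{-1}(G-G')(I-\mathrm iG')^{-1}$$

gives $\|G-G'\|_\circ\le5\|U-U'\|_\circ$. So the matrices $G$ attached to one center form a set of diameter at most $20\delta$.

**(G2)** *An isotropic Gaussian on a $k$-dimensional affine space, with total variance $\omega$, lies in a given ball of radius $\xi$ with probability at most $(e\xi^2/\omega)^{k/2}$.*

This follows by multiplying the maximum density $(2\pi\omega/k)^{-k/2}$ by the volume bound $(2\pi e/k)^{k/2}\xi^k$.

### B.4. Linear codes

Take $\ell=1$ and one Gaussian link. Allow all columns and divide the rows among the shards in any fixed way, so that $|A|=d^2=16m^2$. Split the workers into $n\le64q+1$ groups of size at most $\lfloor p/(32q)\rfloor$. Each group holds at most $m^2/2$ functionals.

The storage of group $j$ is a linear function of $G$ plus a function of $Q$. Let $P_j$ project onto the kernel of this linear function. Its rank is at least $m^2/2$. Generate $G=Z_0+\dots+Z_n$ from independent centered Gaussians with

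$$\operatorname{Cov}Z_j=\frac{P_j}{nm^2}\quad(j\ge1),\qquad\operatorname{Cov}Z_0=\frac1{m^2}\Big(I-\frac1n\sum_jP_j\Big).$$

Then $G$ has the required law, and the storage of group $j$ is a function of $(Q,Z_{-j})$.

Given $Z_{-j}$, the matrix $G$ is an isotropic Gaussian in at least $m^2/2$ dimensions, with total variance at least $1/(2n)$. Take $\delta^2=1/(5000n)$. By (G1) and (G2), the probability in Assumption 3 is at most

$$(3/\delta)^{2m}(800e\,n\delta^2)^{m^2/4}\le e^{O(m)}\,2^{-m^2/4}.$$

So Assumption 3 holds, and $(\ln\Lambda)/\lambda=O(q\ln2q)$. Lemma B.1 proves Theorem 4.2. ∎

### B.5. Summaries

Take $n=\ell=\lfloor p/2\rfloor$ and independent Gaussian links, generated by $G_1,\dots,G_n$. Put each residual in (9) in its own shard, with $2m$ rows and $4m$ allowed columns. If $p$ is odd, add a zero shard of the same size. Then $|A|=8pm^2$.

Call a link *admissible* for a worker if the worker does not hold it exactly and its summary has at most $64sm^2$ bits. At most $p/8$ links fail each condition. So every worker has at least $\lfloor p/2\rfloor-p/4\ge3p/16$ admissible links.

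Assign the workers one at a time to a least loaded admissible link. That link has fewer than $16/3$ workers beforehand, so no link receives more than six.

Let $\Phi_j$ collect the summaries of link $j$ held by the workers assigned to it. It is a function of $G_j$ with at most $2^{384sm^2}$ values. Set $Z_0=(\Phi_1,\dots,\Phi_n)$ and $Z_j=G_j$. The $Z_j$ are conditionally independent given $Z_0$. A worker assigned to link $j$ stores a function of $(Q,Z_{-j})$.

A subspace $\mathcal S$ as in Assumption 3 can be written as a function of $\Phi_j$ and of variables independent of $G_j$. Take a union bound over the values of $\Phi_j$, and apply (G1) and (G2) with $k=m^2$ and $\omega=1$. For $\delta=2^{-384s}/66$, the probability is at most

$$2^{384sm^2}(3/\delta)^{2m}(33\delta)^{m^2}=e^{O(m)}\,2^{-m^2}.$$

So Assumption 3 holds, and $(\ln\Lambda)/\lambda\le2^{O(s)}p\ln p$. Lemma B.1 gives the lower bound in Theorem 4.3. ∎

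## Appendix C. Proofs of the Upper Bounds

Let $H=A^\top A$. We use the standard guarantee for Chebyshev iteration (Saad, 2003). If $\hat H\succ0$ and the spectrum of $\hat H^{-1}H$ lies in $[a,b]$, then $k$ steps from zero achieve

$$\|x_k-x^*\|_H\le2e^{-2k\sqrt{a/b}}\,\|x^*\|_H.$$

The iteration is a three-term recurrence whose coefficients depend only on $a$ and $b$. For $\hat H=I$, the same bound holds in the Euclidean norm.

In both protocols below, the number of steps and the norms of all maps applied are bounded independently of $d$. It therefore suffices to round each broadcast vector to a Euclidean accuracy independent of $d$. This takes $O(d\ln d)$ bits, so Assumption 2 holds.

**Replication.** Suppose that every set of $t$ shards is held by some worker. Then each product of at most $t$ matrices $A_i^\top A_i$ is known to some worker, to whom we assign it. In one round, the workers can apply any polynomial of degree $t$ in $H$ to a public vector: each broadcasts the sum of its assigned terms.

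After one round to compute $A^\top y$, this performs $t$ Chebyshev steps per round. Hence $R=O(1+K/t)$.

For $q=p-1$, let worker $j$ omit shard $j$, which gives $t=p-1$.

For $q\le p/2$, let $t=\lfloor\ln p/\ln(9p/q)\rfloor$. We have $t\le q$ because $(9p/q)^q\ge p$. If $t=0$, then $\tau=O(1)$ and one shard per worker suffices. Otherwise, split the shards into at most $3tp/q$ groups of size at most $\lfloor q/t\rfloor$, and give each union of $t$ groups to its own worker. This uses at most $(3ep/q)^t\le p$ workers. Since $t=\Omega(\tau)$, Theorem 4.1 follows. ∎

**Summaries.** The unit ball of a $k$-dimensional normed space has a $\xi$-net of size at most $(1+2/\xi)^k$. Apply this to the operator norm with $\xi=2/(2^s-1)\le4\cdot2^{-s}$. Since $\|A_i\|\le1$, the approximations in Algorithm 1 exist.

Put $\Delta^2=16p\,4^{-s}$, so that $\|A-\hat A\|\le\Delta$ and $\hat H=\hat A^\top\hat A+\Delta^2I$. For every $x$,

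$$\|Ax\|^2\le2x^\top\hat Hx,\qquad x^\top\hat Hx\le2\|Ax\|^2+3\Delta^2\|x\|^2\le(2+3\Delta^2\kappa)\|Ax\|^2.$$

We may therefore take $b/a=4+6\Delta^2\kappa$. Moreover $\|x\|\le\sqrt\kappa\,\|x\|_H$ and $\|x^*\|_H\le1$. So $O\big((1+\Delta\sqrt\kappa)\ln(\kappa/\epsilon)\big)$ steps, of two rounds each, reach accuracy $\epsilon$. This completes the proof of Theorem 4.3. ∎
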